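# A Topological Dichotomy for Payment Scheduling in the Interval Debt Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interval Debt Model of Friedetzky, Kutner, Mertzios, Stewart and Trehan, each debt between two banks must be paid within a time window. We determine the complexity of Perfect Scheduling and Bailout Minimization on every fixed digraph of debtor–creditor pairs, when the lifetime and the number of debts per pair are unrestricted. The *core* of a digraph is what remains after deleting its sources and sinks. With integer partial payments, both problems are polynomial-time solvable if each component of the core has at most as many arcs as nodes, and strongly NP-complete otherwise. The algorithm does not need the digraph to be fixed. With all-or-nothing payments, both problems are polynomial-time solvable if the core has no arcs, and strongly NP-complete otherwise. Bankruptcy Minimization with integer partial or fractional payments was known to be weakly NP-complete on 32 banks. We show that it is strongly NP-complete on three banks and polynomial-time solvable on two. For these two payment rules, we also show that Bankruptcy Minimization and Bankruptcy Maximization are strongly NP-complete on out-trees.

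## 1 Introduction

A bank that pays one debt early may help its creditor meet a deadline and then miss a deadline of its own. The *Interval Debt Model* (IDM) of Friedetzky, Kutner, Mertzios, Stewart and Trehan [1] captures this conflict. We ask which networks make the conflict computationally hard to resolve. When the goal is to avoid all bankruptcies, we answer this for every fixed network.

**Financial Networks.** Much of the algorithmic study of financial networks builds on the clearing model of Eisenberg and Noe [2]. Examples include the allocation of bailouts [3] and the ordering of defaults [4]. Hayakawa, Ishii, Ono and Uno [5] study the funds needed to settle a network of debts in sequence. The IDM differs from these models in giving each debt its own payment window.

**Temporal Graphs.** An IDM instance is a temporal graph in the spirit of Kempe, Kleinberg and Kumar [6], so a small network can carry a long input. The closest work to ours is [1], and we know of no later improvement of its bounds. It proves the following.

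- With fractional payments, Bailout Minimization is polynomial-time solvable by linear programming (Theorem 9).
- With integer partial payments, it is polynomial-time solvable on out-trees (Theorem 11). Perfect Scheduling is NP-complete on directed acyclic graphs (DAGs) and on networks whose underlying undirected graph is a tree (Theorems 3 and 4). These reductions use unboundedly many banks.
- With all-or-nothing payments, Perfect Scheduling is strongly NP-complete on a path of four banks (Theorem 6).
- Under all three rules, Bankruptcy Minimization is weakly NP-complete with 32 banks and 16 permitted bankruptcies (Theorem 2).

Its authors ask whether their algorithm extends to all oriented trees. They also ask whether hardness on a constant number of banks survives unary encoding under partial or fractional payments, and how many banks hardness requires.

**Contributions.** We answer these three questions. Our main result, Theorem 1, is a dichotomy for Perfect Scheduling and Bailout Minimization over all fixed networks. With integer partial payments, the tractable side contains all oriented trees, and the hard side already contains networks of three banks. For Bankruptcy Minimization with partial or fractional payments, we replace weak NP-completeness on 32 banks by strong NP-completeness on three, which is optimal unless P = NP. We also settle the seven open entries of [1, Table 1].

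Our reductions for fixed networks use long lifetimes and many debts per pair of banks. They therefore do not subsume the bounded-lifetime results of [1].

Section 2 recalls the model. Sections 3.1–3.3 contain the hardness results, Section 3.4 contains the algorithms, and Section 4 lists open problems.

## 2 The Interval Debt Model

### 2.1 An illustrative example

Suppose that bank $p$ holds €1 and bank $q$ holds nothing. Bank $p$ owes $q$ €1 between times 1 and 4, and another €1 at time 2. Bank $q$ owes $p$ €1 at time 3. If $p$ pays its first debt at once, it defaults at time 2. If it waits until time 3, every debt can be paid on time.

With integer partial payments, scheduling on this network is easy however many debts it carries. It stays easy if we add a bank $r$ that only receives money. Once $p$ and $r$ owe each other money, it becomes strongly NP-complete.

### 2.2 Formal setting

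We write $[s,t]$ for $\{s,\dots,t\}$. An *instance* consists of banks $v$ with initial assets $c_v^0\in\mathbb N$, and of debts between distinct banks. A debt $d@[t_1,t_2]$ has a positive integer amount $d$ and a *window* $[t_1,t_2]$, where $1\le t_1\le t_2$. We abbreviate $d@[t,t]$ to $d@t$. The *lifetime* $T$ is the last deadline.

Our digraphs have no loops or repeated arcs, but may contain both $(u,v)$ and $(v,u)$. These count as two arcs. Connectivity ignores directions.

**Definition 1.** The *support* of an instance is the digraph $H$ on the banks with an arc $(u,v)$ whenever $u$ owes $v$ at least one debt. The *core* of $H$ is the subdigraph induced by the nodes having both an entering and a leaving arc in $H$. A *pseudoforest* is a digraph in which each component has at most as many arcs as nodes.

Sources and sinks are deleted only once, so the core may have sources and sinks of its own. For a vector $x$ indexed by arcs, put
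$$\partial_v x=\sum_{e\text{ enters }v}x_e-\sum_{e\text{ leaves }v}x_e .$$

### 2.3 Schedules

A *schedule* specifies a non-negative payment towards each debt at each time in $[1,T]$. Payments are rational in the *FP* (fractional) variant and integral in the *PP* (partial) variant. In the *AoN* (all-or-nothing) variant, each payment is zero or the whole amount.

The *cash* $c_v^t$ is $c_v^0$ plus the receipts of $v$ minus its payments, up to and including time $t$. A debt is *overdue* at time $t\ge t_2$ if the payments up to and including time $t$ do not cover it. A bank is *bankrupt* if it ever has an overdue debt.

A schedule is *valid* if no debt is overpaid or paid before its window, cash is never negative, and no bank *withholds*. In FP and PP, the last condition means that a bank with an overdue debt at time $t$ has $c_v^t=0$. In AoN, its cash must be less than the amount of each overdue debt.

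We call a schedule *punctual* if it pays exactly the amount of each debt, within its window, whether or not cash stays non-negative. A punctual schedule in which cash stays non-negative is *perfect*. Equivalently, it is valid and has no bankruptcies.

The *profile* of an arc $e$ is the function $X_e$ giving the total paid along $e$ by each time. Thus $c_v^t=c_v^0+\partial_vX(t)$. Let $W_e(s,t)$ be the total amount of the debts on $e$ whose windows lie inside $[s+1,t]$. The next lemma is the classical feasibility condition for preemptive scheduling (see Horn [7]).

**Lemma 1.** A function $X_e:[0,T]\to\mathbb Q$ is the profile of punctual payments on $e$ if and only if
$$X_e(0)=0,\qquad X_e(T)=W_e(0,T),\qquad X_e(t)-X_e(s)\ge W_e(s,t)\quad\text{for all }s<t. \tag{1}$$
If $X_e$ is integral, the payments can be chosen integral.

*Proof.* Necessity is immediate. For sufficiency, view $X_e(t)-X_e(t-1)\ge0$ as a supply to be shared among the debts whose windows contain $t$. Total supply equals total debt. Given any set of debts, split the union of their windows into maximal intervals. Applying (1) to each interval shows that the supply in the union covers the set. This is Hall's condition for the transportation problem. The problem therefore has a solution, and an integral one if the supplies are integral. ∎

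### 2.4 Problem definitions

We study four problems from [1], all of which are in NP [1, Section 2.5].

- **Perfect Scheduling:** is there a perfect schedule?
- **Bailout Minimization:** given an integer budget, can we add non-negative amounts $B_v$ to the initial assets, with total within the budget, so that a perfect schedule exists?
- **Bankruptcy Minimization:** given $k$, is there a valid schedule with at most $k$ bankrupt banks?
- **Bankruptcy Maximization:** given $k$, is there a valid schedule with at least $k$ bankrupt banks?

The first problem is a special case of both the second and the third.

## 3 Our results

**Theorem 1.** Fix a digraph $H$, and consider Perfect Scheduling and Bailout Minimization on instances with support $H$.

(a) In the PP variant, both are polynomial-time solvable if the core of $H$ is a pseudoforest. Otherwise both are strongly NP-complete, even if every debt has amount €1.

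(b) In the AoN variant, both are polynomial-time solvable if the core of $H$ has no arcs. Otherwise both are strongly NP-complete.

Part (a) follows from Theorems 2 and 7 below, and part (b) from Theorems 3 and 8. For example, the PP problems are hard on the path $q\rightleftarrows p\rightleftarrows r$. They are also hard on the transitive tournament with six nodes, but easy on every DAG with at most five nodes.

### 3.1 Hardness results for Perfect Scheduling

**Theorem 2.** Let $H$ be a fixed digraph whose core is not a pseudoforest. Then PP Perfect Scheduling is strongly NP-complete on instances with support $H$, even if every debt has amount €1.

We first show that debts can enforce a certain kind of linear system. We then encode 3-Sat in such systems, first on three nodes and then on larger digraphs.

The first lemma lets us constrain one bank at each time, by temporarily taking away its spare cash.

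**Lemma 2.** Fix a digraph $H$. Let $D_0$ be a set of debts on arcs of $H$, with total amount $F$ and windows inside $[1,L+1]$. For each $t\in[1,L]$, let $v_t$ be a core node and $\eta_t$ an integer. We can add initial assets and debts to obtain an instance with support $H$ such that, in every punctual schedule,
$$c_{v_t}^t=\partial_{v_t}X(t)-\eta_t\qquad(t\in[1,L])$$
and all other cash values are non-negative. Here $X$ counts only payments towards $D_0$. The running time and all numbers are polynomial in $L$, $F$ and $\max_t|\eta_t|$.

*Proof.* Let $H$ have $m_H$ arcs, and put $M=F+\max_t|\eta_t|+m_H$. Give every bank initial assets $2M(L+1)$. Every added debt will have a window consisting of one time, so punctuality determines its payment. The *reserve* of a bank is its cash with $D_0$ ignored. It differs from the true cash by at most $F$.

For $t=1,\dots,L$ in turn, we add a batch of debts due at times $t$ and $t+1$. Let $g_u$ be the initial assets of $u$ plus its net receipts from all earlier batches. We maintain $g_u\ge M$ for all $u$. Put $v=v_t$ and $d=g_v+\eta_t>0$.

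- Suppose that $v$ lies on a directed cycle. Add $d@t$ on the arc of the cycle leaving $v$, and $d@(t+1)$ on each other arc of the cycle. This batch leaves $g$ unchanged.
- Otherwise, add $d@t$ on any arc leaving $v$. By walking backwards from $v$, find a directed path to $v$ from another node that is a source or lies on a directed cycle. Add $2M@(t+1)$ on each arc of this path.

A source, or a node on a directed cycle, loses at most $2M$ per batch. Any other node loses money only when it is $v_t$, and it then ends the batch with $2M-\eta_t\ge M$. So the invariant holds. The $g_u$ are positive and have constant sum, so all amounts are polynomially bounded.

At time $t$, the earlier batches are complete, and only the first payment of batch $t$ has been made. Hence $v_t$ has reserve $-\eta_t$ and every other bank has reserve at least $M$. At time $L+1$, every bank has cash at least $M-F\ge m_H$. We may therefore add a debt $1@(L+2)$ on every arc, which makes the support exactly $H$. ∎

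**Definition 2.** A *check system* of length $L$ over a digraph $K$ consists of:

- for each $t\in[1,L]$, a *check* at a node $v_t$ with an integer *threshold* $\theta_t$;
- for each arc, a set of *links* $(s,t)$ with $0\le s<t\le L+1$, no two of which cross. Links $(s,t)$ and $(s',t')$ *cross* if $s<s'<t<t'$.

A *solution* consists of rationals $x_e(t)$, for all arcs $e$ and all $t\in[0,L+1]$, such that:

- **(C1)** $x_e(0)=x_e(L+1)=0$, and $x_e(s)\le x_e(t)$ for each link $(s,t)$ of $e$;
- **(C2)** $\partial_{v_t}x(t)\ge\theta_t$ for each $t\in[1,L]$.

A vector $x$ is *$R$-bounded* if all its entries have absolute value at most $R$.

We can *pin* an arc $e$ at any set of times, provided that none lies strictly between the ends of a link of $e$. To do so, add $0$ and $L+1$ to the set and link its consecutive members. This creates no crossing, and the new links say exactly that $x_e=0$ at those times.

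**Lemma 3.** Fix a digraph $H$ and a subdigraph $K$ of its core. Given a check system over $K$ and an integer $R\ge1$, we can construct an instance with support $H$, and associate a vector $x$ with each punctual schedule, so that the following hold.

(a) The vector $x$ satisfies (C1), and is integral if the schedule is. Moreover, $c_{v_t}^t=\partial_{v_t}x(t)-\theta_t$ for $t\in[1,L]$, and all other cash values are non-negative.

(b) Every integral $R$-bounded vector satisfying (C1) is associated with some integral punctual schedule.

The running time and all numbers are polynomial in $L$, $R$ and $\max_t|\theta_t|$.

*Proof.* Consider an arc $e$ of $K$, and add the harmless link $(0,L+1)$. The intervals $[s+1,t]$ given by its links form a family $\mathcal F$ in which any two members are nested or disjoint. For each $\tau\in[1,L+1]$, create a debt on $e$ of amount $2R$ whose window is the smallest member of $\mathcal F$ containing $\tau$. These debts form $D_0$, and $X$ and $W$ below refer only to them. Put
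$$x_e(t)=X_e(t)-2Rt .$$

Observe that $W_e(s,t)$ is $2R$ times the size of the union of the members of $\mathcal F$ contained in $[s+1,t]$. For a link this equals $2R(t-s)$, so (1) implies (C1).

Conversely, let $x$ be integral and $R$-bounded and satisfy (C1). The two equalities in (1) hold. For the inequality, let $s<t$ and consider the members of $\mathcal F$ inside $[s+1,t]$.

- If they cover $[s+1,t]$, the maximal ones partition it. Their links give $x_e(s)\le x_e(t)$, so $X_e(t)-X_e(s)\ge2R(t-s)=W_e(s,t)$.
- Otherwise, $W_e(s,t)\le2R(t-s)-2R\le X_e(t)-X_e(s)$.

So Lemma 1 gives (b). For (a), apply Lemma 2 with $\eta_t=\theta_t+2Rt\,(\operatorname{indeg}_K v_t-\operatorname{outdeg}_K v_t)$. ∎

**The tour gadget.** Two opposite arcs $(p,q)$ and $(q,p)$ can store many numbers at once. The idea resembles the textbook simulation of a tape by two stacks.

A *tour with $N$ registers* is a walk on $[0,N]$ with steps $\pm1$. It begins by ascending directly from $0$ to $N$, and ends by descending directly from $N$ to $0$. A step between $i-1$ and $i$ *belongs to register $i$*. We place the steps at increasing times. Each up-step is a check at $p$, and each down-step is a check at $q$. Thresholds are zero unless stated otherwise.

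The steps of one register alternate between up and down. We link each step to the next step of the same register, using the arc $(q,p)$ after an up-step and the arc $(p,q)$ after a down-step.

These links do not cross. Indeed, let $(s,t)$ be a link of register $i$ on $(q,p)$. Between these two steps the walk stays at height at least $i$. Any up-step in between therefore belongs to a higher register, whose next down-step comes before $t$. The argument for $(p,q)$ is symmetric. Note also that all these links on $(p,q)$ lie after the initial ascent and before the final descent.

Consider a step at time $t$. One of the two arcs leaves $v_t$ and the other enters it. Call their $x$-values at time $t$, respectively, $\operatorname{old}(t)$ and $\operatorname{new}(t)$. The check reads
$$\operatorname{new}(t)\ge\operatorname{old}(t)+\theta_t-h(t), \tag{2}$$
where the *credit* $h(t)$ is the contribution of all other arcs at $v_t$. The link to the register's next step $t'$ reads $\operatorname{new}(t)\le\operatorname{old}(t')$.

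Let $\operatorname{start}_i$ be the old value at the first step of register $i$, and $\operatorname{end}_i$ the new value at its last step. Both are values on the arc $(p,q)$. Summing (2) gives
$$\operatorname{end}_i\ge\operatorname{start}_i+\sum_{t\text{ a step of }i}\bigl(\theta_t-h(t)\bigr). \tag{3}$$
Conversely, given start values and credits, we can satisfy all checks and links of the tour with equality. We call this the *exact evaluation*. At times that are not steps, we give both arcs the value zero.

Between the initial ascent and the final descent, our tours consist of excursions. An *excursion* for registers $j<i$ goes from $N$ down to $i-1$, up to $i$, down to $j-1$, and up to $N$. Its *upper step* is the isolated up-step, which belongs to register $i$. Its two *lower steps* are the down-step and the up-step of register $j$. Every step strictly between the upper step and the lower up-step is a check at $q$.

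**Definition 3.** A digraph $K$ is *expressive* if there are a constant $R$ and a polynomial-time map from 3-CNF formulas to check systems over $K$, with thresholds in $\{-1,0,1\}$, such that:

- a satisfiable formula yields a system with an integral $R$-bounded solution;
- an unsatisfiable formula yields a system with no integral solution.

**Lemma 4.** Every digraph with three nodes and four arcs is expressive.

*Proof.* Some two nodes $p,q$ are joined in both directions, and the other two arcs meet the third node $r$.

Reversing all arcs and replacing each time $t$ by $L+1-t$ turns a check system into another one, whose solutions are the vectors $-x_e(L+1-t)$. So reversal preserves expressiveness. After reversing and renaming if necessary, we may assume that $\alpha=(r,p)$ is an arc. The remaining arc $\beta$ is $(p,r)$, $(q,r)$ or $(r,q)$.

*Transfers.* In each excursion, select the lower step that is a check at an end of $\beta$. Insert a check at $r$ with threshold zero. It goes immediately before the selected step if $\beta$ enters $r$, and immediately after it otherwise.

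Let $a$, $b$ and $\rho$ be the times of the upper step, the selected step and the inserted check. Link $a$ to $\rho$ on $\alpha$, and link the consecutive times $b$ and $\rho$ on $\beta$, in their temporal order. Having done this for every excursion, pin $\alpha$ outside the intervals $[a,\rho]$, and pin $\beta$ outside the pairs $\{b,\rho\}$.

The only check at $p$ in $[a,\rho]$ is at time $a$, and $\alpha$ does not meet $q$. Hence all credits vanish except at the times $a$ and $b$. If $\beta$ enters $r$, then
$$h(a)=x_\alpha(a)\le x_\alpha(\rho)\le x_\beta(\rho)\le x_\beta(b)=-h(b).$$
If $\beta=(r,q)$, then
$$h(a)+h(b)=x_\alpha(a)+x_\beta(b)\le x_\alpha(\rho)+x_\beta(\rho)\le0.$$
Thus the two credits of an excursion have sum at most zero.

Conversely, each excursion can independently give credits $h(a)=\delta$ and $h(b)=-\delta$, for any $\delta\in\{-1,0,1\}$. Set $x_\alpha=\delta$ on $[a,\rho]$. At times $b$ and $\rho$, set $x_\beta=\delta$ if $\beta$ enters $r$, and $x_\beta=-\delta$ otherwise.

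*The reduction.* Let $\phi$ have three literal occurrences per clause. We use two successive tours. All links mentioned below are on $(p,q)$.

The first tour has one register per literal. For each variable, it has one excursion joining the registers of the two literals. The first step of each positive literal's register has threshold $1$. Link time $0$ to the first step of every register.

The second tour has, for each literal, one *guard* register and one register per occurrence. Let $\lambda(i)$ be the first-tour register of the literal associated with register $i$. Number the registers so that $\lambda$ is non-decreasing. Then:

- link the last step of $\lambda(i)$ in the first tour to the first step of $i$ in the second;
- for a clause with occurrence registers $i_1,i_2,i_3$, include excursions for the pairs $\{i_1,i_3\}$ and $\{i_2,i_3\}$, and give the last steps of $i_1$ and $i_2$ threshold $-1$;
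- give the last step of each guard threshold $-1$;
- link the last step of every second-tour register to time $L+1$.

Last steps occur in decreasing order of register, and first steps in increasing order. So the links between the two tours are nested. The links at $0$ share an end, as do those at $L+1$. These three groups of links occupy time ranges disjoint from each other and from the tours' own links on $(p,q)$. We therefore have a check system of polynomial size.

**Claim 1.** If the system has an integral solution, then $\phi$ is satisfiable.

Let $z_\ell$ be the end value of literal $\ell$ in the first tour. Start values in the first tour are non-negative, and end values in the second are non-positive. Sum (3) over the two registers of a variable $y$, over a single guard, and over the three registers of a clause $\ell_1\vee\ell_2\vee\ell_3$. In each case the credits have sum at most zero, so
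$$z_y+z_{\neg y}\ge1,\qquad z_\ell\le1,\qquad z_{\ell_1}+z_{\ell_2}+z_{\ell_3}\le2 .$$
By integrality, every $z_\ell$ is $0$ or $1$. The literals with $z_\ell=0$ meet every clause and contain no complementary pair. This proves the claim.

**Claim 2.** If $\phi$ is satisfiable, then the system has an integral 1-bounded solution.

Fix a satisfying assignment. Start the first tour with all values zero. For each true variable $y$, give credit $1$ to $y$ and credit $-1$ to $\neg y$. Give no other credits. The exact evaluation ends with $z_\ell=0$ for true literals and $z_\ell=1$ for false ones.

Start each register of the second tour at the value of its literal. If the literal of $i_3$ in a clause is false, give credit $1$ to $i_3$, and credit $-1$ to one of $i_1,i_2$ whose literal is true. Give no other credits. In the exact evaluation, all values lie in $\{-1,0,1\}$ and all end values are at most zero. This proves the claim and the lemma. ∎

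**Lemma 5.** Every connected digraph $K$ with $n$ nodes and $n+1$ arcs is expressive.

*Proof.* Necessarily $n\ge3$, and Lemma 4 covers $n=3$. Let $n\ge4$, and use induction.

We first find an arc whose contraction creates no loop or repeated arc. An arc can fail this test in only two ways. Either it lies on a 2-cycle, or it lies on a triangle whose other two arcs both enter or both leave their common node. Each such cycle of the underlying multigraph rules out at most two arcs.

The cycle space over $\mathbb F_2$ has dimension two, so there are at most three cycles. If at most two of them have length at most three, then at most four arcs are ruled out. If all three do, then each is the symmetric difference of the other two, and together they cover at most $\lfloor9/2\rfloor=4$ arcs. As $K$ has at least five arcs, a suitable arc $e=(u,v)$ exists.

By induction, $K/e$ is expressive. Given a check system over $K/e$, we build one over $K$. Replace each check at the merged node, with time $t$ and threshold $\theta$, by checks at two consecutive times $t',t''$. The first is at $v$, with threshold $0$. The second is at $u$, with threshold $\theta$. Add the link $(t',t'')$ on $e$.

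Every other arc $f$ meets at most one of $u,v$. Identify its old variable $x_f(t)$ with $x_f(t')$ if $f$ meets $v$, and with $x_f(t'')$ otherwise. Move its links accordingly. This preserves the order of times on each arc, so no crossing appears.

Write the old check as $S_u+S_v\ge\theta$, where $S_u$ and $S_v$ are the contributions of the arcs other than $e$ at $u$ and at $v$. The new constraints are
$$S_v+x_e(t')\ge0,\qquad x_e(t')\le x_e(t''),\qquad S_u-x_e(t'')\ge\theta .$$
Together they imply the old check. Conversely, an old solution extends to a new one by setting $x_e(t')=x_e(t'')=-S_v$ and giving all remaining new variables the value zero. This preserves integrality and multiplies the bound $R$ by at most $n$. ∎

*Proof of Theorem 2.* Some component of the core has more arcs than nodes. Let $K$ consist of a spanning tree of this component and two further arcs. By Lemma 5, $K$ is expressive.

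Apply Lemma 3 to the check system of a formula $\phi$. By part (a), an integral perfect schedule gives an integral solution, so $\phi$ is satisfiable. If $\phi$ is satisfiable, parts (b) and (a) give an integral perfect schedule. This is a reduction from 3-Sat [8] in which all numbers are polynomially bounded. Finally, replacing each debt of amount $d$ by $d$ unit debts with the same window does not change the answer. ∎

For the AoN variant, we combine Lemma 2 with the idea of [1, Theorem 6].

**Theorem 3.** Let $H$ be a fixed digraph whose core has an arc. Then AoN Perfect Scheduling is strongly NP-complete on instances with support $H$.

*Proof.* We reduce from the strongly NP-complete problem 3-Partition [8]. Its input consists of integers $d_1,\dots,d_{3m}$, each strictly between $Q/4$ and $Q/2$, with sum $mQ$. It asks for a partition into $m$ groups of sum $Q$.

Let $e=(u,v)$ be a core arc, and let $L=2m$. Let $D_0$ consist of the debts $d_i@[1,L+1]$ on $e$. Apply Lemma 2 with $(v_{2j-1},\eta_{2j-1})=(v,jQ)$ and $(v_{2j},\eta_{2j})=(u,-jQ)$ for $j\in[1,m]$. A punctual schedule is perfect exactly when
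$$jQ\le X_e(2j-1)\le X_e(2j)\le jQ\qquad\text{for all }j.$$
With indivisible debts, this is possible exactly when the required partition exists. ∎

### 3.2 Hardness results for Bankruptcy Minimization

Theorems 2 and 3 already give strong NP-completeness with $k=0$, on three banks in PP and on two banks in AoN. In FP the case $k=0$ is a linear program. We show that permitting one bankruptcy restores hardness, because the rule against withholding can take the place of integrality.

We use the NP-complete problem 3-Sat-3 [9]. Each clause has at most three literals. Each variable occurs exactly three times, in distinct clauses and with both signs. Give an occurrence *weight* $\omega=2$ if it is the only occurrence of its literal, and $\omega=1$ otherwise. The occurrences of each literal then have total weight 2. This weighting follows the hardness proof for graph balancing of Ebenlendr, Krčál and Sgall [10].

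**Theorem 4.** FP Bankruptcy Minimization is strongly NP-complete with three banks and $k=1$.

*Proof.* Let $\phi$ be an instance of 3-Sat-3. Build a single tour on the two arcs between $p$ and $q$, with steps at times $1,\dots,L$. It has one register per variable, followed by one register per clause. For each occurrence of a variable in a clause, it has an excursion for the two corresponding registers.

The last step of a variable register has threshold 2, and the last step of a clause register has threshold 6. On $(p,q)$, link time $0$ to all first steps, and link all last steps to $L+1$. Apply Lemma 3 with $R=18$, taking both $H$ and $K$ to be the 2-cycle on $p,q$.

Now add a bank $r$ with initial assets €6. Consider the excursion of an occurrence of weight $\omega$. Let $a$ be the time of its upper step and $b\ge a+2$ the time of its lower down-step. Add the following debts.

| Debtor | Creditor | Terms |
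|---|---|---|
| $r$ | $p$ | $6@[a,b+1]$ and $(6-\omega)@(a+1)$ |
| $r$ | $q$ | $\omega@[b,b+1]$ |
| $p$ | $r$ | $(12-\omega)@(b+1)$ |
| $q$ | $r$ | $\omega@(b+1)$ |

The intervals $[a,b+1]$ are pairwise disjoint. Finally, let $r$ owe $p$ the debt $7@(L+2)$. The total debt of $r$ now exceeds its initial assets plus everything owed to it, so $r$ is bankrupt in every valid schedule. All numbers are polynomially bounded.

Suppose that $p$ and $q$ pay all their debts punctually. The payments between them define a vector $x$ as in Lemma 3. Let $h(t)$ be the net amount that $v_t$ has received from $r$ by time $t$. Then $c_{v_t}^t\ge0$ is exactly inequality (2).

**Claim 3.** If some valid schedule has at most one bankruptcy, then $\phi$ is satisfiable.

In such a schedule, $p$ and $q$ pay punctually. We show by induction that $r$ enters each interval $[a,b+1]$ with €6 and with all its earlier debts paid. At time $b+1$ it has had €18 available and can have paid at most €12. Its cash is thus positive, so it has no overdue debt. It has therefore paid exactly €12 and again holds €6. The net receipts of $p$ and $q$ from $r$ are then both zero.

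The steps in $[a+1,b]$ are checks at $q$, which receives nothing from $r$ during $[a,b-1]$. So the only possible non-zero credits of the excursion are $h(a)$, for the clause register, and $h(b)\le\omega$, for the variable register. Moreover,
$$h(a)\ge2\quad\Longrightarrow\quad h(b)=0. \tag{4}$$
Indeed, if $h(a)\ge2$, then $r$ holds at most $4\le6-\omega$ after time $a$. At time $a+1$, either it pays the debt of amount $6-\omega$ in full or that debt is overdue. In both cases it has no cash left, and it receives none before time $b+1$.

By (3), the credits of each clause sum to at least 6, and those of each variable sum to at least 2. So in each clause we can choose an occurrence with $h(a)\ge2$. Suppose that two chosen occurrences are complementary. They have weights 2 and 1, and by (4) neither gives credit to their variable. The third occurrence gives at most 1, a contradiction. Hence the chosen literals can all be made true.

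**Claim 4.** If $\phi$ is satisfiable, then some valid schedule bankrupts only $r$.

Fix a satisfying assignment. For a true occurrence, $r$ pays $p$ €6 at time $a$, and then has no cash until time $b+1$. For a false occurrence, $r$ pays $p$ the amount $6-\omega$ at time $a+1$, towards the debt due then, and pays $q$ the amount $\omega$ at time $b$. In both cases, the remaining debts in the table are settled at time $b+1$. At time $L+2$, $r$ pays out its last €6. Thus $r$ never withholds.

Each variable register receives total credit 2, and each clause register receives 6, 12 or 18. In the exact evaluation from start values zero, all values are integers in $[-18,0]$, so (C1) holds. Lemma 3(b) supplies the payments between $p$ and $q$. By (2), each checked bank has non-negative cash. The other cash values of $p$ and $q$ are non-negative by Lemma 3(a), since their net receipts from $r$ are never negative. This proves the claim and the theorem. ∎

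When the network is part of the input, permitting bankruptcies makes even out-trees hard.

**Theorem 5.** In the FP and PP variants, Bankruptcy Minimization is strongly NP-complete on instances whose support is an out-tree.

*Proof.* We reduce from Vertex Cover [8]. Take a graph with no isolated vertices and with edges numbered $1,\dots,m$.

The root $s$ holds €$m$, and all other banks start with nothing. For each $t\in[1,m]$, $s$ owes a bank $u$ the debt $1@t$. Bank $u$ owes a leaf $o$ the debt $(m+1)@1$. For each vertex $i$, create a bank $w_i$ and a leaf $o_i$. For each edge $t$ at $i$, add $1@t$ on both $(u,w_i)$ and $(w_i,o_i)$.

In a valid schedule, $s$ pays on time, since otherwise it would withhold. Bank $u$ always has an overdue debt, so it pays out exactly €1 at each time.

Suppose that $w_i$ avoids bankruptcy, and let $t$ be its $j$th incident edge. It must have received $j$ by time $t$, and can have received at most $j-1$ earlier. So it receives the whole euro at time $t$. Hence the bankrupt banks $w_i$ form a vertex cover.

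Conversely, take a vertex cover. At time $t$, let $u$ pay the end of edge $t$ outside the cover, if there is one, and let that bank forward the euro. Otherwise let $u$ pay $o$. This schedule is valid, and bankrupts only $u$ and members of the cover. The minimum number of bankruptcies is therefore one more than the vertex cover number. ∎

### 3.3 Hardness results for Bankruptcy Maximization

**Theorem 6.** In the FP and PP variants, Bankruptcy Maximization is strongly NP-complete on instances whose support is an out-tree.

*Proof.* Take an instance $\phi$ of 3-Sat-3 with $n$ variables and $m$ clauses. The root $s$ holds €$8n$ and owes a bank $u$ the debt $4@t$ for each $t\in[1,2n]$. All other banks start with nothing. Each clause $j$ has a bank $w_j$ and a leaf $o_j$. For an occurrence of variable $i$ in clause $j$ with weight $\omega$, add:

- the debt $2\omega@(2i-1)$ on $(u,w_j)$;
- the debts $1@(2i-1)$ and $(2\omega-1)@2i$ on $(w_j,o_j)$.

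In a valid schedule, $s$ pays on time. By time $2i$, bank $u$ has received exactly the total of its debts due so far, and its later debts cannot yet be paid. Since it cannot withhold, it has paid all those due and has no cash. The same argument then applies to every $w_j$.

At time $2i-1$, bank $u$ has €4 and owes €8. It is therefore bankrupt and pays out all €4. A clause bank containing variable $i$ defaults at this time exactly when it receives less than €1. This cannot happen to both an occurrence of weight 2 and an occurrence of weight 1, since the third occurrence can absorb only €2. So all clause banks defaulting at this time contain the same literal of variable $i$.

The root and the leaves never go bankrupt. Hence, if there are $m+1$ bankruptcies, every clause bank defaults at some time, and making the corresponding literals true satisfies $\phi$.

Conversely, take a satisfying assignment. At time $2i-1$, let $u$ pay in full the debts for the false literal of variable $i$, which total €4. Let it pay the others at time $2i$, and let clause banks pay as soon as they can. This schedule is valid, and bankrupts $u$ and all $m$ clause banks. ∎

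Theorems 5 and 6 together cover all seven open entries of [1, Table 1].

### 3.4 Polynomial-time algorithms

We round a version of the linear program of [1, Theorem 9]. Charging at most one rounding error to each node of a pseudoforest is an idea familiar from Lenstra, Shmoys and Tardos [11]. Our treatment of bailouts is in the spirit of the rounding of cumulative variables by Bartholdi, Orlin and Ratliff [12].

**Theorem 7.** PP Bailout Minimization is polynomial-time solvable on the class of all instances whose support has a pseudoforest as its core. Such an instance has a perfect PP schedule if and only if it has a perfect FP schedule.

*Proof.* In a perfect schedule, we may postpone every payment to the first time, at or after it, that is an end of some window. Cash at these times is unchanged. So, as in [1, Section 2.4], we may assume that $T$ is at most twice the number of debts. We may also take PP bailouts to be integral, since rounding them down keeps an integral schedule perfect.

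Under any punctual schedule, a sink needs no bailout. A source needs exactly the amount, if any, by which its total debt exceeds its assets. No arc meets two different components of the core, so we can treat each component $C$ separately.

Consider the linear program that minimizes $\sum_{v\in C}B_v$, subject to (1) for all arcs meeting $C$, and to
$$B_v\ge0,\qquad c_v^0+B_v+\partial_vX(t)\ge0\qquad(v\in C,\ t\in[0,T]).$$
It is feasible and has polynomial size. Let $(B,X)$ be an optimal solution, with value $\mu$. By Lemma 1, a PP bailout for $C$ costs at least $\lceil\mu\rceil$. We construct an integral solution of exactly this value.

First increase one $B_v$ so that the total is $\lceil\mu\rceil$. Let $z$ be any integer vector on $C$ with the same total. Since $B-z$ sums to zero, there are rationals $\pi_e$ on the arcs of a spanning tree of $C$ such that $\partial_v\pi=B_v-z_v$ for all $v\in C$. They are found by removing leaves one at a time. Put $\pi_e=0$ on all other arcs.

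Next, assign to each arc of $C$ one of its ends as its *owner*, so that no node owns two arcs. This is possible because $C$ has at most one cycle. Assign the arcs of the cycle consistently around it. Assign every other arc to its end farther from the cycle, or farther from an arbitrary root if there is no cycle. An arc with just one end in $C$ is owned by its other end.

Round each arc against its owner:
$$Y_e(t)=\begin{cases}\lfloor X_e(t)+\pi_e\rfloor&\text{if the head of $e$ owns it,}\\ \lceil X_e(t)+\pi_e\rceil&\text{if the tail of $e$ owns it.}\end{cases}$$
A node $v\in C$ loses less than 1 on the arc it owns, if there is one, and loses nothing on any other arc. Hence, for all $t\in[0,T]$,
$$z_v+\partial_vY(t)>B_v+\partial_vX(t)-1. \tag{5}$$
Define the integers
$$X'_e(t)=Y_e(t)-Y_e(0),\qquad B'_v=z_v+\partial_vY(0).$$
They form the required solution, for the following reasons.

- Floor and ceiling are monotone and commute with adding an integer. So $X'_e$ satisfies (1).
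- At $t=0$, inequality (5) gives $B'_v>B_v-1\ge-1$. So $B'_v\ge0$.
- By (5), the integer $c_v^0+B'_v+\partial_vX'(t)=c_v^0+z_v+\partial_vY(t)$ exceeds $-1$. So it is non-negative.
- In $\sum_{v\in C}\partial_vY(0)$, the arcs inside $C$ cancel, and the others have $Y_e(0)=0$. So $\sum_{v\in C}B'_v=\lceil\mu\rceil$.

Lemma 1 turns $X'$ into integral payments. The optimal PP bailout is thus the sum of the source deficits and of the numbers $\lceil\mu\rceil$ over all components. The optimal FP bailout is the same sum without ceilings, so one is zero exactly when the other is. ∎

**Theorem 8.** AoN Bailout Minimization is polynomial-time solvable on the class of all instances whose support has a core with no arcs.

*Proof.* Every debt is owed by a source or to a sink. Pay the debts of sources at the start of their windows, and all other debts at the end of their windows. This maximizes the cash of every core node at every time. The bailouts needed by sources and sinks do not depend on the punctual schedule. It is therefore optimal to give each bank its largest shortfall under this schedule. ∎

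Finally, we show that three banks are needed for hardness under partial or fractional payments.

**Theorem 9.** In the FP and PP variants, Bankruptcy Minimization is polynomial-time solvable on two banks.

*Proof.* Every digraph on at most two nodes is a pseudoforest, so Theorem 7 handles $k=0$.

For $k\ge2$ the answer is yes, because a valid schedule always exists. At each time, repeatedly let a bank with cash and an overdue debt pay €1 towards that debt. This process terminates, and leaves no bank withholding.

For $k=1$, we test for each bank $v$ whether it can avoid bankruptcy. Let $u$ be the other bank. Let $P(t)$ be the total of the debts of $v$ due by time $t$. Let $U(t)$ be the total of the debts of $u$ whose windows have opened by time $t$. The condition
$$P(t)\le c_v^0+U(t)\qquad\text{for all }t$$
is necessary, and needs to be tested only at deadlines.

It is also sufficient. Let $v$ pay each debt at its deadline. Let $u$ follow the non-decreasing integral profile $\min\{U(t),\,c_u^0+P(t)\}$, serving its debts in the order in which their windows open. Then $u$ has non-negative cash, and has positive cash only when all its opened debts are paid. The cash of $v$ is
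$$\min\{c_v^0+U(t)-P(t),\ c_v^0+c_u^0\}\ge0 .$$
So the schedule is valid, and $v$ is not bankrupt. ∎

## 4 Conclusion and open problems

On a fixed network, the core determines the complexity of avoiding all bankruptcies. With integer partial payments, hardness begins when one component of the core contains two cycles, ignoring directions and counting a pair of opposite arcs as a cycle. With all-or-nothing payments, it begins with a single core arc. For Bankruptcy Minimization, assuming P ≠ NP, the least number of banks giving NP-hardness is three in FP and PP, and two in AoN.

We have not classified all fixed supports for Bankruptcy Minimization or Bankruptcy Maximization. Theorem 4 shows that the rule against withholding is a separate source of hardness, so the boundary may be different there. In particular, is FP or PP Bankruptcy Minimization polynomial-time solvable on every fixed out-tree? It would also be useful to know how far the optimal PP bailout can exceed the optimal FP bailout on a fixed network whose core is not a pseudoforest.

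## References

[1] T. Friedetzky, D. C. Kutner, G. B. Mertzios, I. A. Stewart, A. Trehan. Payment scheduling in the Interval Debt Model. *Theoretical Computer Science* (2025). Theorem numbers refer to arXiv:2403.02198.

[2] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47 (2001).

[3] B. Egressy, R. Wattenhofer. Bailouts in financial networks. arXiv:2106.12315.

[4] P. A. Papp, R. Wattenhofer. Sequential defaulting in financial networks. arXiv:2011.10485.

[5] H. Hayakawa, T. Ishii, H. Ono, Y. Uno. Settlement fund circulation problem. *Discrete Applied Mathematics* 265 (2019).

[6] D. Kempe, J. Kleinberg, A. Kumar. Connectivity and inference problems for temporal networks. *Journal of Computer and System Sciences* 64 (2002).

[7] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly* 21 (1974).

[8] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman (1979).

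[9] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8 (1984).

[10] T. Ebenlendr, M. Krčál, J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica* 68 (2014).

[11] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46 (1990).

[12] J. J. Bartholdi III, J. B. Orlin, H. D. Ratliff. Cyclic scheduling via integer programs with circular ones. *Operations Research* 28 (1980).
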